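# Re-identification and Partial Alignment of Databases with Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two databases of correlated features on the same $n$ users, with the correspondence hidden, and algorithms that may output any set of candidate pairs. For every Gaussian covariance and dimension, we find the threshold below which no algorithm can re-identify even one user, and the exponent of the number of users that can be reliably re-identified above it. The converse comes from a bound on posterior odds that holds for general feature distributions. When individual features are weakly correlated, we also determine the whole trade-off between the exponents of false negatives and false positives, over all algorithms, except at one critical signal strength. In that regime the first user is exposed when the mutual information between matched records reaches $(3-2\sqrt2)\log n$. Almost all users can be matched without any false match once it exceeds $(1+1/\sqrt2)\log n$, whereas pairwise tests need $2\log n$.

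## 1 Introduction

Suppose that two sources hold measurements on the same $n$ users, and that one source has replaced the names by random identifiers. The two records of a user are correlated, with known statistics and mutual information $I$. An analyst may use this correlation to merge the databases, and an attacker may use it to undo the anonymization [2].

Dai, Cullina and Kiyavash [1] studied this problem for Gaussian features. They showed that MAP estimation recovers the whole correspondence if $I\ge 2\log n+\omega(1)$. For partial alignment they tested each pair of records separately, and counted false negatives and false positives. This test makes $o(n)$ errors above $I=\log n$. Above $2\log n$ it can also avoid false positives altogether. Their converse for partial alignment covers only such pairwise tests.

Two questions remain. First, privacy is already lost when one user is re-identified, so when is everyone safe? Second, which numbers of false negatives and false positives can be achieved by an algorithm that sees all the data? Both require a converse for algorithms that use the one-to-one constraint, through which every record carries information about every pair. We answer the first question for every Gaussian covariance, and the second when each individual feature is weakly correlated.

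Earlier work concerns complete alignment or the total number of errors. Finite alphabets are treated in [3, 4], Gaussian features in [5–8], and other additive noise in [9]. Two results are closest to ours. For weakly correlated features, Dai, Cullina and Kiyavash [5, 6] bound the number of errors made by MAP estimation, and prove a matching converse in a model with independent edge weights. This corresponds to one point on our trade-off curve. Wee, Yang, Fan and Mao [10] show that in high dimension no positive fraction of the users can be matched below $I=\log n$. That leaves open whether any user can be singled out.

The problem is connected to record linkage, where the pairwise test goes back to Fellegi and Sunter [11] and the one-to-one constraint is used in Bayesian methods [12]. Fan, Wee and Yang [13] study local approximations of the resulting posterior. For the pairwise test alone, our constant $3-2\sqrt2$ corresponds to the boundary of the maximum test for sparse normal means [14].

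## 2 Model

**Notation.** Logarithms are natural, $x_+=\max(x,0)$ and $\log^+x=(\log x)_+$. Limits are taken as $n\to\infty$, and the feature distribution may depend on $n$.

### 2.1 General problem formulation

Let $(X,Y)$ have law $P_{XY}$, with density $L(x,y)$ with respect to $P_X\otimes P_Y$. We call a sample from $P_{XY}$ a *true pair*.

The identifier sets $\mathcal U,\mathcal V$ have size $n$, and $M\subseteq\mathcal U\times\mathcal V$ is a uniformly random bijection. Given $M$, the records $(A_u,B_v)$ with $(u,v)\in M$ are independent true pairs.

An algorithm sees all records and outputs any set $\hat M\subseteq\mathcal U\times\mathcal V$. Its expected numbers of false negatives, false positives and true positives are
$$\varepsilon_{FN}=\mathbb E|M\setminus\hat M|,\qquad \varepsilon_{FP}=\mathbb E|\hat M\setminus M|,\qquad \varepsilon_{TP}=n-\varepsilon_{FN}.$$

Let $\Pi_{uv}$ be the posterior probability that $(u,v)\in M$. We write $\Pi$ and $L$ for the posterior probability and the likelihood ratio of the true pair of one fixed user.

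**Canonical form of covariance.** By [1], Gaussian features with nonsingular covariance may be taken to consist of independent coordinate pairs $(X_i,Y_i)$, $i\le d$. These are standard normal, with correlations $1>\rho_1\ge\dots\ge\rho_d\ge0$.

### 2.2 Correlation measures

We assume that $I=\mathbb E\log L$ is finite. Let $\rho_*$ be the maximal correlation of $X$ and $Y$, that is, the norm of the conditional expectation operator on mean-zero functions in $L^2$.

For Gaussian features $\rho_*=\rho_1$ [15, 16]. Diagonalizing the quadratic form $\log L$ shows that $\log L-I$ is distributed as $\sum_i\rho_i\xi_i\xi_i'$, with independent standard normals. Hence
$$\psi(s)\triangleq\log\mathbb E L^s=sI-\tfrac12\sum_i\log(1-s^2\rho_i^2),$$
with $\psi(s)=\infty$ if $s\rho_1\ge1$. Here $I=-\frac12\sum_i\log(1-\rho_i^2)$. We define the *exposure exponent*
$$\gamma\triangleq\min_{0\le s\le3}\Big(1-s+\frac{\psi(s)}{\log n}\Big).$$

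## 3 Results

**Re-identification.** The first two theorems hold for every sequence of Gaussian covariances.

**Theorem 1. (Achievability)** *If $\liminf\gamma>0$, then with probability $1-o(1)$ a pairwise test outputs at least $n^{\gamma-o(1)}$ pairs, of which a fraction $1-o(1)$ are correct.*

**Theorem 2. (Converse)** *Every algorithm satisfies*
$$\varepsilon_{TP}\le n^{\gamma}(\log n)^{O(1)}+\frac{\mathbb E|\hat M|}{\log n}.$$
*In particular, $\varepsilon_{FP}=O(\varepsilon_{TP})$ forces $\varepsilon_{TP}\le n^{\gamma+o(1)}$. If $\limsup\gamma<0$, an algorithm that outputs one pair of its own choosing is correct with probability $o(1)$.*

We have $\psi(s)\ge sI$ for $s\ge0$, and $\psi(s)\ge(s+s^2)I$ for $s\ge1$. The second bound is asymptotically an equality when $\rho_1\to0$. This gives the following regimes.

- If $I\ge(3-2\sqrt2+\Omega(1))\log n$, some users can be re-identified, whatever the covariance.
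- If $\rho_1\to0$, the constant $3-2\sqrt2\approx0.172$ is sharp.
- In general $I$ does not determine the threshold. If $d=1$ and $I=c\log n$ with $0<c<1$, then $\gamma\to c$.

Theorem 2 follows from a result that does not assume Gaussian features. It bounds the probability that the rest of the data raises the odds of a true pair far above the pairwise odds $L/(n-1)$.

**Theorem 3. (Converse for general features)** *There is an absolute constant $C$ such that, for $n\ge C$, the event $\mathcal E=\{\Pi/(1-\Pi)>16L/n\}$ satisfies*
$$\Pr[\mathcal E]\le C\log^3n\cdot\mathbb E\log(1+L/n)+2e^{-\log^2n}.\tag{1}$$
*If $\rho_*<1$ and $K=C\log^5n/(1-\rho_*)^2$, then also*
$$\Pr[\mathcal E]\le K\,\mathbb E\log^+(KL/n)+2e^{-\log^2n}.\tag{2}$$

Unlike (1), the bound (2) can be far smaller than $1/n$, and it then protects all users at once. Appendix B shows that its dependence on $\rho_*$ cannot be removed.

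**Partial alignment.** Now assume Gaussian features with
$$\rho_1\to0,\qquad I/\log n\to c\in(0,\infty)\setminus\{2\},\qquad h\triangleq\sqrt c.\tag{3}$$
The trade-off is described by curves $(a(t),b(t))$, $0\le t\le h$.

If $c<2$ there is one curve. Let $\beta=h$ for $c\le1$ and $\beta=\frac12(h+\sqrt{2-c})$ for $1<c<2$. Put $\alpha=h-\beta$ and $p=\max(t,\beta)$. Then
$$a(t)=1-t^2-2(p^2-\beta^2),\qquad b(t)=2-(h-t)^2-2(h-p)^2.\tag{4}$$

If $c>2$ there is a curve for each integer $k\ge2$. Let $\lambda_k=\sqrt{(k-1)/(2k-1)}$, $p=\max(t,\lambda_k)$ and $q=\min(p,h-\lambda_{k-1})$. Then
$$\begin{aligned}a_k(t)&=k-t^2-2p^2-(2k-3)q^2,\\ b_k(t)&=k-(h-t)^2-2(h-p)^2-(2k-3)(h-q)^2.\end{aligned}\tag{5}$$

Along each curve, $a$ decreases strictly from $1$ and $b$ increases strictly to $2$. Fix $\bar a<1$ and $\bar b<2$. We say that $(\bar a,\bar b)$ is *above* a curve if it exceeds some point of the curve in both coordinates, and *below* if some point of the curve exceeds it in both. Unless it lies on the curve, it is one or the other.

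**Theorem 4. (Achievability)** *Assume (3).*

*(i) If $(\bar a,\bar b)$ is above every curve, some algorithm has $\varepsilon_{FN}\le n^{\bar a}$ and $\varepsilon_{FP}\le n^{\bar b}$ for large $n$.*

*(ii) If $c<2$ and $t<0$ in (4), some algorithm has $\varepsilon_{FP}\le n^{b(t)+o(1)}$ and $\varepsilon_{TP}\ge n^{a(t)-o(1)}$.*

**Theorem 5. (Converse)** *Assume (3).*

*(i) If $(\bar a,\bar b)$ is below some curve, then for large $n$ no algorithm has both $\varepsilon_{FN}\le n^{\bar a}$ and $\varepsilon_{FP}\le n^{\bar b}$.*

*(ii) If $c<2$ and $t<0$ in (4), then $\varepsilon_{FP}\le n^{b(t)+o(1)}$ implies $\varepsilon_{TP}\le n^{a(t)+o(1)}$.*

For $c\le1$, the curve (4) is that of the pairwise test, which is therefore optimal throughout. For $1<c<2$, the point $t=\alpha$ has $a=b=\beta^2$, the exponent found in [5, 6]. For $c>2$, the $k$-th curve comes from cycles of $k$ users, and the best $k$ at $t=0$ tends to infinity as $c\downarrow2$.

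Solving $b(t)=0$ in (4) shows what can be done with $\varepsilon_{FP}=o(1)$.

- If $c>1+1/\sqrt2$, then $\varepsilon_{FN}=o(n)$ is achievable. (For $c\ge2$, first discard some features.)
- If $c<1+1/\sqrt2$, the best exponent of $\varepsilon_{TP}$ is $1-(\sqrt{2-2\alpha^2}-h)^2<1$.

We do not determine the trade-off at $c=2$, or when $\rho_1$ stays bounded away from zero.

## 4 Re-identification

**Matching algorithm.** Output every pair with $L(A_u,B_v)\ge n\log n$.

### 4.1 Achievability analysis

We show that the Chernoff bound for $L$ is tight, even when a few strong features dominate.

**Lemma 4.1.** *If $\gamma>0$, then $\Pr[L\ge n\log n]\ge n^{\gamma-1-o(1)}$.*

*Proof.* Fix $0<\delta<1/12$. We first claim that $\psi(s)-s(1+2\delta)\log n$ attains its minimum over $s\ge0$ in $[0,3]$. Otherwise $\psi'(3)\le(1+2\delta)\log n$. The function $H(s)=\psi(s)-sI$ is a power series in $s^2$ with nonnegative coefficients, $H(0)=0$ and $H(1)=I$. So $H(3)\ge9I$ and $H'(3)\ge\frac23H(3)$. These give $\psi(3)\le\frac{12}7\psi'(3)<2\log n$, which contradicts $\gamma>0$.

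Let $x=\log(n\log n)-I$. If $x\le0$, the probability is at least $1/2$, so assume $x>0$. The variable $S=\log L-I$ is distributed as $\sqrt Q\,\xi$, where $Q=\sum_{i\ge1}\rho_i^2\xi_i^2$ and $\xi$ is an independent standard normal. Pad $(\rho_i)$ with zeros, take a further independent normal $\xi_0$, and put
$$Q'=\sum_{i\ge0}\rho_{2i+1}^2(\xi_{2i}^2+\xi_{2i+1}^2),\qquad S'=\sqrt{Q'}\,\xi.$$
Then $Q\ge Q'\xi_1^2/(\xi_0^2+\xi_1^2)$, and the ratio $\xi_1^2/(\xi_0^2+\xi_1^2)$ is independent of $Q'$. Thus $\Pr[S\ge x]\ge c_\delta F(x')$, where $c_\delta>0$, $x'=(1+\delta)x$ and $F(y)=\Pr[S'\ge y]$.

We have $\mathbb Ee^{sS'}=\prod_i(1-s^2\rho_{2i+1}^2)^{-1}\ge\mathbb Ee^{sS}$. So $S'$ is distributed as a sum of independent Laplace variables, and $F$ is log-concave. With $s_0=-F'(x')/F(x')$, we get $F(y)\le\min(1,F(x')e^{-s_0(y-x')})$ for all $y$. Integrating this at $s=(1-\delta)s_0$ gives, for large $n$,
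$$F(x')^{1-\delta}/\delta\ \ge\ \mathbb Ee^{s(S'-x')}\ \ge\ e^{\psi(s)-s(1+2\delta)\log n}\ \ge\ n^{\gamma-1-6\delta}.$$
Now let $\delta\to0$. ∎

**Proof of Theorem 1.** Let $\mu=n\Pr[L\ge n\log n]\ge n^{\gamma-o(1)}$. The number of correct outputs is binomial with mean $\mu\to\infty$. By a change of measure, the expected number of incorrect outputs is at most $n^2\,\mathbb E[L^{-1};L\ge n\log n]\le\mu/\log n$. Chebyshev's and Markov's inequalities finish the proof. ∎

### 4.2 Converse analysis

Lemma 4.2 reduces the posterior of a pair to a test on the remaining records. Lemma 4.3 shows that this test is weak on average. Lemma 4.4 lets us pass from average records to rare ones. Finally, Lemma 4.5 turns a moderate probability into an overwhelming one.

**Definition 4.1.** Let $D_k$ be the two unordered collections of records produced by $k$ independent true pairs, and let $+$ denote adding records. Let $Y_x$ and $X_y$ denote independent samples from $P_{Y|X=x}$ and $P_{X|Y=y}$. Put
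$$D_k^{x,y}=D_{k-1}+Y_x+X_y.$$
Let $\Lambda_k(x,y)$ be the density of the absolutely continuous part of the law of $D_k^{x,y}$ with respect to that of $D_k$, evaluated at $D_k$. The total variation distance between the two laws is
$$\Delta_k(x,y)=\mathbb E(1-\Lambda_k(x,y))_+.$$

We have $\mathbb E\Lambda_k\le1$. Adding an independent true pair shows that $\Delta_k$ is nonincreasing in $k$.

**Lemma 4.2.** *If a user has records $(X,Y)$ and the other users produce $D_{n-1}$, then*
$$\frac{\Pi}{1-\Pi}=\frac{L(X,Y)}{(n-1)\Lambda_{n-1}(X,Y)}.$$

*Proof.* Given only $A_u=x$ and $B_v=y$, the odds that $(u,v)\in M$ are $L(x,y)/(n-1)$. The remaining records are distributed as $D_{n-1}$ if $(u,v)\in M$, and as $D_{n-1}^{x,y}$ otherwise. Their order is uniform in both cases. Apply Bayes' rule. ∎

**Lemma 4.3.** *For a true pair $(X,Y)$ and every $k\ge1$,*
$$\mathbb E\,\Delta_k(X,Y)^2\le6(1+\log k)\,\mathbb E\log(1+L/k).$$

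*Proof.* For $r,s\ge0$ we have
$$\log(r+s)\le r-1-\tfrac12(1-r)_+^2+3\log(1+s).\tag{6}$$
For $s\le1$, apply $\log y\le y-1-\frac12(1-y)_+^2$ at $y=r+s$, and use $2s\le3\log(1+s)$. For $s>1$, use $\log(r+s)\le r+\log s$ and $2+\log s\le3\log(1+s)$.

Let $f_i$ be the density of two databases of $i$ users with respect to independent records, with $f_0=1$. Add users one at a time. The mixture in the proof of Lemma 4.2 gives
$$\frac{f_i}{f_{i-1}}=\frac{i-1}{i}\Lambda_{i-1}+\frac Li,$$
evaluated at the new user's records. Call the first summand $r_i$, with $r_1=0$. Then $\mathbb Er_i\le1$. By Jensen's inequality and monotonicity, $\mathbb E(1-r_i)_+^2\ge\mathbb E\Delta_k(X,Y)^2$ for $i\le k$.

Since $\mathbb E\log f_k$ is a relative entropy, summing (6) yields
$$0\le\mathbb E\log f_k\le-\frac k2\,\mathbb E\Delta_k(X,Y)^2+3\sum_{i\le k}\mathbb E\log(1+L/i).$$
Finally, $\log(1+L/i)\le(k/i)\log(1+L/k)$. ∎

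For a record $w$ on either side, let $Z_0=w,Z_1,Z_2,\dots$ be the Markov chain that repeatedly samples a partner for its current record. Let $\eta_k(w)$ be the total variation distance between $D_k$ and $D_{k-1}+Z_1+Z_2$. Revealing the pairing can only increase this distance, so
$$\eta_k(w)\le\tfrac12\,\mathbb E\Big|\frac1k\sum_{i\le k}L(w,W_i)-1\Big|.\tag{7}$$
Here the $W_i$ are independent records on the side opposite to $w$, and we write the arguments of $L$ in either order.

The next lemma moves an unmatched record along an alternating path, as in the Markov chain of Jerrum and Sinclair [17].

**Lemma 4.4.** *For $k\ge2$, with the chain started at $x$,*
$$\Delta_k(x,y)\le\eta_k(x)+\mathbb E\,\eta_{k-1}(Z_1)+\mathbb E\,\Delta_{k-1}(Z_2,y).\tag{8}$$
*The same holds with the two sides exchanged. Moreover,*
$$\Delta_k(x,y')\le\Delta_k(x,y)+\Delta_{k-1}(x',y)+\Delta_{k-1}(x',y').\tag{9}$$

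*Proof.* We make a sequence of replacements and add up the distances. Write $D_k^{x,y}=D_{k-1}+Z_1+X_y$. Given $Z_1$, replace $D_{k-1}$ by $D_{k-2}+Z_2+Z_3$, at distance $\eta_{k-1}(Z_1)$. Given $(Z_1,Z_2)$, the part $D_{k-2}+Z_3+X_y$ has the law of $D_{k-1}^{Z_2,y}$. Replace it by $D_{k-1}$. What remains is $D_{k-1}+Z_1+Z_2$, at distance $\eta_k(x)$ from $D_k$. This proves (8).

For (9), start from $D_{k-1}+Y_x+X_{y'}$. Replace $D_{k-1}$ by $D_{k-2}+Y_{x'}+X_y$. Then replace $D_{k-2}+Y_{x'}+X_{y'}$ by $D_{k-1}$. The result is $D_k^{x,y}$. ∎

**Lemma 4.5.** *Let $\lambda,\mu>0$. If $\mathbb E\min(1,\Lambda_k(x,y)/\lambda)\ge\mu$ and $mk\le n-1$, then*
$$\Pr[\Lambda_{n-1}(x,y)<\lambda\mu/4]\le2e^{-m\mu/8}.$$

*Proof.* Compare $m$ independent copies of $D_k$ with the same list in which a uniformly chosen copy is replaced by $D_k^{x,y}$. The likelihood ratio is the average $\bar\Lambda$ of $m$ independent copies of $\Lambda_k$. By the Chernoff bound, $\Pr[\bar\Lambda<\lambda\mu/2]\le e^{-m\mu/8}$.

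Merging the copies and adding $n-1-mk$ true pairs turns the two lists into $D_{n-1}$ and $D_{n-1}^{x,y}$. The data processing inequality gives
$$\mathbb E(\lambda\mu/2-\Lambda_{n-1})_+\le\mathbb E(\lambda\mu/2-\bar\Lambda)_+\le(\lambda\mu/2)e^{-m\mu/8}.$$
Apply Markov's inequality. ∎

**Proof of Theorem 3.** Take $m=\lceil16\log^2n\rceil$ and $k=\lfloor(n-1)/m\rfloor$. Lemmas 4.2 and 4.5, with $\lambda=1$ and $\mu=1/2$, give
$$\Pr[\mathcal E]\le\Pr[\Delta_k(X,Y)>1/2]+2e^{-\log^2n}.$$
Lemma 4.3 and $\log(1+L/k)\le(n/k)\log(1+L/n)$ now prove (1).

For (2), put $\ell=n/K$, $\delta=\mathbb E\log^+(L/\ell)$ and $j=\lceil\log n/(1-\rho_*)\rceil$. We may assume $K\delta<1$. Since $\delta\ge\log(K/n)$, this gives $K<2n$. For large $C$ we then have $j\le\sqrt n$ and $k-2j-1\ge k/2$.

Let $\kappa(w)=\Pr[L(w,Z_1)>e\ell]$. Under either marginal, its mean is $\Pr[L>e\ell]\le\delta$. Split the density $L(w,\cdot)$ according to whether it exceeds $e\ell$. One part has mass $\kappa(w)$, and the other has $L^2$ norm at most $\sqrt{e\ell}$. This has two consequences:

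- By (7), $\eta_i(w)\le\kappa(w)+\sqrt{e\ell/i}$.
- For $i>j$, the distance from the law of $Z_i$ to the marginal on its side is at most $\kappa(w)+\rho_*^{j}\sqrt{e\ell}\le\kappa(w)+n^{-1/2}$.

Apply (8) $j$ times on each side. With $T(w)=\sum_{i=0}^{2j-1}\mathbb E[\kappa(Z_i)\mid Z_0=w]$, we obtain
$$\Delta_k(x,y)\le2T(x)+2T(y)+4j\sqrt{2e\ell/k}+2n^{-1/2}+\bar\Delta,\tag{10}$$
where $\bar\Delta$ is the mean of $\Delta_{k-2j}$ under $P_X\otimes P_Y$.

To bound $\bar\Delta$, start the chain from $P_X$. Consecutive records are then true pairs, and the law of $(Z_0,Z_{2j+1})$ is within $\delta+n^{-1/2}$ of $P_X\otimes P_Y$. Apply (9) along the chain, and Lemma 4.3 to each of the $2j+1$ steps. Since $\log(1+2L/k)\le2\ell/k+\log^+(L/\ell)$, this gives
$$\bar\Delta\le\delta+n^{-1/2}+(2j+1)\sqrt{6(1+\log n)(2\ell/k+\delta)}.$$

Now $\ell/k+\delta=O(\log^2n/K)$. So the last three terms of (10) sum to $O(C^{-1/2})$, which is at most $1/4$ for large $C$. Both $\mathbb ET(X)$ and $\mathbb ET(Y)$ are at most $2j\delta$. By Markov's inequality,
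$$\Pr[\Delta_k(X,Y)>1/2]\le32j\delta\le K\delta.\qquad∎$$

**Proof of Theorem 2.** For every algorithm,
$$\varepsilon_{TP}=\mathbb E\sum_{(u,v)\in\hat M}\Pi_{uv}\le\frac{\mathbb E|\hat M|}{\log n}+n\Pr[\Pi>1/\log n].$$
Let $s$ attain the minimum that defines $\gamma$. If $s<1/\log n$, then $n^\gamma\ge n/e$ and there is nothing to prove. Assume $s\ge1/\log n$.

If $\Pi>1/\log n$, then either $\mathcal E$ holds or $L>n/(16\log n)$. Since $\mathbb E(L/n)^s=n^{\gamma-1}$, the latter has probability at most $n^{\gamma-1}(16\log n)^3$.

To bound $\Pr[\mathcal E]$, suppose first that $1-\rho_1\ge1/\log n$. Then $K\le C\log^7n$, and we use (2) with $\log^+x\le x^s/s$.

Otherwise $s<1/\rho_1\le1+2/\log n$. Put $s'=s/(1+2/\log n)\le1$ and use (1) with $\log(1+x)\le x^{s'}/s'$. As $\psi$ is increasing, $\mathbb E(L/n)^{s'}\le e^2n^{\gamma-1}$.

In both cases $\Pr[\mathcal E]\le n^{\gamma-1}(\log n)^{O(1)}$, where the term $2e^{-\log^2n}$ is absorbed because $\gamma\ge-2$. ∎

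## 5 Partial alignment

This section assumes (3). View the records as the vertices of a complete bipartite graph $G$. An edge is *true* if it joins partners and *false* otherwise. Its *score* is
$$z_e=\frac{\log L_e+I}{2h\log n},\qquad\text{so that}\qquad L_e=n^{z_e^2-(h-z_e)^2+o(1)}.$$
Its *cost* is $(h-z_e)^2$ if it is true, and $z_e^2$ if it is false.

A record $x$ is *typical* if $|\sum_i\rho_i^2(x_i^2-1)|\le\sqrt{\rho_1}\,I$. By Bernstein's inequality, a random record is typical except with probability $n^{-\omega(1)}$. The following lemma is proved in Appendix A.

**Lemma 5.1.** *Take a fixed number of independent true pairs. Optionally add fixed typical records $x,y$ on opposite sides, with or without partners $Y_x,X_y$. For any set of distinct edges among these records, other than $(x,y)$, and any fixed reals $s_e$,*
$$\log\mathbb E\prod_eL_e^{s_e}=\Big(\sum_{e\text{ true}}(s_e^2+s_e)+\sum_{e\text{ false}}(s_e^2-s_e)+o(1)\Big)c\log n.$$
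*The scores satisfy a large deviation principle at speed $\log n$, whose rate function is the total cost. Both statements are uniform in $x,y$.*

**Matching algorithm.** For $c\le1$, accept $(u,v)$ if $z_{uv}\ge h-t$.

For $1<c<2$, fix a small $\epsilon>0$ and give edge $e$ the weight $z_e-\beta-\epsilon$. Let $R(w;G)$ be the decrease in the maximum weight of a partial matching when $w$ is deleted from $G$. Accept $(u,v)$ if
$$z_{uv}-R(u;G-v)-R(v;G-u)\ge\theta\triangleq h-t-2(p-\beta).\tag{11}$$
This rule discounts a pair when its records have good alternatives. It runs in polynomial time.

For $c>2$, put $\tau=\bar b-\bar a$ and accept $(u,v)$ if $\Pi_{uv}>n^{-\tau}(1-\Pi_{uv})$.

### 5.1 Achievability analysis

For $c\le1$, Theorem 4 is immediate from Lemma 5.1. For $1<c<2$ we have $\alpha^2+\beta^2=1$ and $0<\alpha<\beta$. We show that a large value of $R$ at a record without its partner forces a short alternating path of high cost. We use the standard recursion for optimal matchings (see, for example, [18]):
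$$R(w;G)=\max\Big(0,\ \max_{w'}\big[z_{ww'}-\beta-\epsilon-R(w';G-w)\big]\Big).\tag{12}$$

**Definition 5.1.** Let $w_0$ be a record of an induced subgraph $G_0$ that does not contain the partner of $w_0$. Some users are marked, including all who have a record outside $G_0$. The *arm* from $w_0$ is built as follows. At stage $i$, let $r_i=R(w_i;G_i)$.

1. If $r_i=0$, stop. Otherwise add the false edge from $w_i$ to a maximizer $w'$ in (12).
2. If the user of $w'$ is marked, stop. Otherwise mark this user, add the true edge from $w'$ to its partner $w_{i+1}$, and set $G_{i+1}=G_i-w_i-w'$.

We also stop once $Q$ new users have been marked, where $Q$ is fixed with $2(Q-1)(\beta-\alpha)\epsilon\ge1$. The *net cost* of the arm is the total cost of its edges minus the number of users it marks.

**Lemma 5.2.** *The net cost of an arm is at least $J(r_0)$, where $J(r)=(\beta+r)^2-\beta^2$.*

*Proof.* Consider a stage that adds a false edge of score $f$ and a true edge of score $g$. Put $\sigma=\epsilon+R(w';G_i-w_i)\ge\epsilon$. By (12), $f=\beta+r_i+\sigma$ and $g\le\beta+r_{i+1}+\sigma$. Therefore
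$$f^2\ge\beta^2+J(r_i)+2\beta\sigma,\qquad(h-g)^2\ge\alpha^2-2\alpha(r_{i+1}+\sigma).$$
The net cost of the stage is thus at least
$$J(r_i)-2\alpha r_{i+1}+2(\beta-\alpha)\epsilon.\tag{13}$$
A final edge to a marked user costs at least $(\beta+r_i)^2\ge J(r_i)$. The stage that marks the $Q$-th user has net cost at least $J(r_i)-1$, and the choice of $Q$ compensates for the $-1$. Since $J(r)\ge2\alpha r$, the bounds telescope. ∎

**Proof of Theorem 4 for $1<c<2$.** Write $z=z_{uv}$, $r=R(u;G-v)$ and $r'=R(v;G-u)$.

Two arms can form only boundedly many shapes, and $j$ new users can be chosen in at most $n^j$ ways. Suppose an event forces the edges at $(u,v)$ considered below, together with two arms, to have net cost at least $E$. By Lemma 5.1 and a union bound, its probability is then at most $n^{-E+o(1)}$.

*True pairs.* Build an arm from $u$ in $G-v$. Keeping the marks, build one from $v$ in $G-u$. Every edge of the second arm touches $v$ or a newly marked user, so the arms share no edge. Including the edge $(u,v)$, the net cost is at least $(h-z)^2+J(r)+J(r')$.

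For $t\ge0$ we have
$$(h-z)^2\ge t^2+2t(h-t-z),\qquad J(r)\ge p^2-\beta^2+2t(r-p+\beta).$$
If (11) fails, the net cost is therefore at least $t^2+2(p^2-\beta^2)$. Hence $\varepsilon_{FN}\le n^{a(t)+o(1)}$.

For $t<0$, the event $z\ge\theta+2\epsilon$ has probability $n^{-(|t|+2\epsilon)^2+o(1)}$. Also requiring $\max(r,r')>\epsilon$ adds at least $J(\epsilon)$ to the cost. Hence $\varepsilon_{TP}\ge n^{a(t)-O(\epsilon)}$.

*False pairs.* Let $w_0,w_0'$ be the partners of $u,v$, and let $g,g'$ be the scores of these two true edges. Build arms from $w_0$ and then from $w_0'$, both in $G-u-v$, with initial values $r_0,r_0'$.

The arms can share an edge only if the first ends at $w_0'$, at some stage $i$, and the second consists of that same edge. This edge then costs at least
$$(\beta+\max(r_i,r_0'))^2\ge4\beta\max(r_i,r_0')\ge2\alpha(r_i+r_0').$$
By (13) and Lemma 5.2, the two arms have net cost at least $2\alpha(r_0+r_0')$ in every case.

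By (12), $g\le\beta+\epsilon+r+r_0$. Using the tangent at $g=p$ and $0\le h-p\le\alpha$, we get
$$\begin{aligned}(h-g)^2+2\alpha r_0&\ge(h-p)^2-2(h-p)(r-p+\beta)-2\alpha\epsilon\\&\ge(h-p)^2-2(h-t)(r-p+\beta)-2\alpha\epsilon.\end{aligned}$$
The second line holds because either $p=t$, or $p=\beta>t$ and $r\ge0$. The same bound holds for $g'$.

Add $z^2\ge(h-t)^2+2(h-t)(z-h+t)$. If (11) holds, the net cost is at least $(h-t)^2+2(h-p)^2-4\alpha\epsilon$. Hence $\varepsilon_{FP}\le n^{b(t)+O(\epsilon)}$. As $\epsilon$ is arbitrary, both parts follow. ∎

**Proof of Theorem 4 for $c>2$.** It suffices to bound by $n^{\bar a}$ the quantity
$$\varepsilon_{FN}+n^{-\tau}\varepsilon_{FP}=\sum_{u,v}\mathbb E\min\big(\Pi_{uv},\,n^{-\tau}(1-\Pi_{uv})\big).\tag{14}$$

For a cycle of alternately true and false edges, let $W$ be the product of $L$ over its false edges divided by the product over its true edges. Let $O_k$ be the sum of $W$ over all such cycles that contain the edge $(u,v)$ and involve $k$ users.

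A matching that disagrees with $M$ about $(u,v)$ differs from $M$ along such a cycle. Undoing a given cycle is injective and divides the likelihood by $W$. So the posterior odds against the true status of $(u,v)$ are at most $\sum_kO_k$. Thus (14) is bounded by each of
$$\sum_{k\ge2}n\,\mathbb E[\min(1,n^{-\tau}O_k)\mid(u,v)\in M],\qquad\sum_{k\ge2}n^2\,\mathbb E[\min(O_k,n^{-\tau})\mid(u,v)\notin M].$$

The Bhattacharyya bound in [1, proof of Theorem 1] states that $\mathbb E\sqrt W\le e^{-kI/2}$ for a cycle on $k$ users. So the $k$-th term of either sum is at most $n^{-\tau/2}(ne^{-I/2})^k$. Since $c>2$, only boundedly many $k$ matter.

For each of these choose $t$ with $a_k(t)<\bar a$ and $b_k(t)<\bar b$, and put $s=t/h\in(0,1)$. We will use the inequality
$$\Big(\sum x_i\Big)^{s}\le\kappa^{s/s'}\Big(1+\kappa^{-1}\sum x_i^{s'}\Big)\qquad(x_i\ge0,\ 0<s\le s'\le1,\ \kappa>0).\tag{15}$$

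Suppose $\tau\le0$. Since $a_k(h/2)=b_k(h/2)$, we may take $t\le h/2$, and then $q=p$. In the first sum, bound the minimum by $(n^{-\tau}O_k)^s$. Factor the edge $(u,v)$ out of $O_k$, and apply (15) with $s'=p/h$ and $\kappa=n^{k-1-(2k-1)p(h-p)}$. By Lemma 5.1, the $k$-th term has exponent at most
$$1-t(h-t)+\frac tp\big[k-1-(2k-1)p(h-p)\big]-s\tau.$$

Suppose $\tau>0$. We may take $t\ge h/2$, and then $p=t$. In the second sum, bound the minimum by $n^{-s\tau}O_k^{1-s}$. Factor out the edge $(u,v)$ and the true edges at $u$ and $v$. Apply (15) with exponents $1-s$ and $(h-q)/h$, and $\kappa=n^{k-2-(2k-3)q(h-q)}$. The exponent is at most
$$2-3t(h-t)+\frac{h-t}{h-q}\big[k-2-(2k-3)q(h-q)\big]-s\tau.$$

In the first case $p\in\{t,\lambda_k\}$, and in the second $q\in\{t,h-\lambda_{k-1}\}$. Substitution shows that each expression equals $(1-s)a_k(t)+sb_k(t)-s\tau$, which is less than $\bar a$. ∎

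### 5.2 Converse analysis

An alternating path between two records gives two explanations of the same data, and an algorithm must be wrong under one of them. Lemma 5.3 makes this quantitative, using a second moment count of the kind used for rooted subgraphs [19]. Lemma 5.4 chooses the paths.

Fix typical records $A_u=x$ and $B_v=y$. Let $\mathbb P_0$ and $\mathbb P_1$ be the conditional laws given $(u,v)\in M$ and $(u,v)\notin M$.

**Definition 5.2.** A *pattern* is a path $x,y_1,x_1,\dots,y_{k-1},x_{k-1},y$ with a target score on each of its $2k-1$ edges. It has two readings.

- In reading 0 the even edges are true. The *free users* are $(x_i,y_i)$ for $1\le i\le k-1$.
- In reading 1 the odd edges are true. The free users are $(x_i,y_{i+1})$ for $1\le i\le k-2$.

For a set $S$ of free users in reading $j$, let $\mathrm{cost}_j(S)$ be the total cost, at the target scores, of the edges that touch no free user outside $S$. Put
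$$E_j=\max_S\big(\mathrm{cost}_j(S)-|S|\big).$$

**Lemma 5.3.** *For every pattern, uniformly over typical $x,y$ and over tests based on the data,*
$$n^{E_0}\,\mathbb P_0[\text{reject}]+n^{E_1}\,\mathbb P_1[\text{accept}]\ge n^{-o(1)}.\tag{16}$$

*Proof.* Fix a small $\delta>0$, and split $\mathcal U\setminus\{u\}$ into $k-1$ nearly equal classes. Under $\mathbb P_j$, a *copy* is a path whose true edges are as in reading $j$, whose record $x_i$ lies in class $i$ for each $i$, and whose scores are within $\delta$ of their targets. Let $N_j$ be the number of copies.

Because of the classes, a user shared by two copies has the same position in both. Two copies that share exactly the free users $S$ therefore share exactly the edges counted in $\mathrm{cost}_j(S)$. Lemma 5.1, applied to one copy and to each union of two copies, gives
$$\mathbb E_jN_j^2\le(\mathbb E_jN_j)^2\,n^{E_j+O(\delta)}.$$

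Let $\nu_j$ be the probability measure on triples (data, matching, copy) that is proportional to $\mathbb P_j$ times counting measure on copies. By Markov's inequality,
$$N_j\le n^{E_j+\sqrt\delta}\,\mathbb E_jN_j\tag{17}$$
outside a set of $\nu_j$-measure $n^{-\sqrt\delta+O(\delta)}$.

Exchange true and false edges on the cycle formed by the copy and $(u,v)$. This is a bijection between the two spaces of triples, and it leaves the data unchanged. Under it, $d\nu_1/d\nu_0$ is proportional to $\prod_{\text{odd}}L_e/\prod_{\text{even}}L_e$. That ratio varies by a factor of at most $n^{O(\delta)}$, so $d\nu_1/d\nu_0=n^{\pm O(\delta)}$.

Consequently (17) holds for both readings with $\nu_0$-probability $1-o(1)$. Among these triples, either the rejected ones or the accepted ones have $\nu_0$-measure at least $1/3$. For any event $\mathcal A$,
$$\mathbb P_j[\mathcal A]\ge\mathbb E_jN_j\int_{\mathcal A}N_j^{-1}\,d\nu_j.$$
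So one of the two terms in (16) is at least $n^{-\sqrt\delta-O(\delta)}$. Let $\delta\to0$. ∎

**Lemma 5.4.** *For each point $(a(t),b(t))$ of a curve (4) or (5), inequality (16) holds with $E_0=1-t^2-a(t)$ and $E_1=2-(h-t)^2-b(t)$.*

*Proof.* If $S$ omits a free user, charge each user in $S$ with its true edge and with its false edge pointing away from the omitted user. This covers all edges in $\mathrm{cost}_j(S)$, except the two end edges in reading 1. Call a user's charge minus one its *excess*.

For $c<2$, give the two end edges the target $p$ and all others the target $\beta-\epsilon$. We have $\alpha^2+\beta^2\le1$ and $\alpha<\beta$. In reading 0, each of the two end users has excess at most $p^2-\beta^2+O(\epsilon)$. Every other free user, in either reading, has excess
$$(\alpha+\epsilon)^2+(\beta-\epsilon)^2-1<0.$$
The full set of free users has one further edge, whose cost these negative terms outweigh when $k$ is large. Thus $E_0\le2(p^2-\beta^2)+O(\epsilon)$ and $E_1\le2(h-p)^2$. Let $\epsilon\to0$.

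For $c>2$, give the end edges the target $p$, the other odd edges $q$, and the even edges $h-q$. The full sets give the values
$$2p^2+(2k-3)q^2-(k-1)\quad\text{and}\quad2(h-p)^2+(2k-3)(h-q)^2-(k-2),$$
which are the claimed exponents. These are at least the values of the empty sets, because $p\ge q\ge\lambda_k$ and $h-q\ge\lambda_{k-1}$.

In reading 1 all excesses are equal. In reading 0 they are $p^2+q^2-1$ or $2q^2-1$. These have the same sign, since $p\ne q$ forces $q=h-\lambda_{k-1}>1/\sqrt2$. If the excesses are nonpositive, no proper subset beats the empty set. If they are positive, none beats the full set. So the full sets attain the maxima. ∎

**Proof of Theorem 5.** (i) A pair $(u,v)$ contributes $\frac1n\int\mathbb P_0[\text{reject}]\,dP_{XY}$ to $\varepsilon_{FN}$, and $\frac{n-1}n\int\mathbb P_1[\text{accept}]L^{-1}\,dP_{XY}$ to $\varepsilon_{FP}$.

Restrict both integrals to typical $(x,y)$ with score within $\delta$ of $h-t$. This set has probability at least $n^{-t^2-o(1)}$, and on it $L\le n^{(h-t)^2-t^2+O(\delta)}$. Summing over pairs and using Lemma 5.4 gives
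$$n^{-a(t)}\varepsilon_{FN}+n^{-b(t)}\varepsilon_{FP}\ge n^{-O(\delta)}.$$
Since $\delta$ is arbitrary, (i) follows.

(ii) Apply Lemma 5.4 at $t=0$ to the optimal test. It gives
$$\mathbb E\min\big(1,n^{2\alpha^2}\Lambda_{n-1}(x,y)\big)\ge n^{-o(1)}$$
uniformly over typical $x,y$. Use this with $\lfloor n^{1-\epsilon}\rfloor$ users, which replaces $c$ by $c/(1-\epsilon)$. Then apply Lemma 4.5 with $m=\lfloor n^\epsilon\rfloor$. Since $\alpha$ is continuous in $c$, for every fixed $\delta>0$ we obtain
$$\Pr[\Lambda_{n-1}(X,Y)<n^{-2\alpha^2-\delta}]\le n^{-\omega(1)}.$$

The expected number of true pairs with score above $h-t$ is $n^{a(t)+o(1)}$. By Lemma 4.2, every other true pair outside the event just displayed has
$$(1-\Pi)/\Pi\ge n^{b(t)-a(t)-\delta-o(1)}.$$
On the other hand,
$$\varepsilon_{FP}=\mathbb E\sum_{\hat M}(1-\Pi_{uv})=\mathbb E\sum_{\hat M\cap M}\frac{1-\Pi_{uv}}{\Pi_{uv}}.$$
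Therefore
$$\varepsilon_{TP}\le n^{a(t)+o(1)}+n^{a(t)-b(t)+\delta+o(1)}\varepsilon_{FP}.$$
Let $\delta\to0$. ∎

## Appendix A. Joint distribution of scores

**Proof of Lemma 5.1.** First let all records other than $x,y$ be independent standard normal vectors. Consider one coordinate, with correlation $\rho=\rho_i$. An edge whose ends take the values $\xi,\xi'$ in this coordinate receives the contribution
$$-\tfrac12\log(1-\rho^2)+\frac{\rho\xi\xi'-\rho^2(\xi^2+\xi'^2)/2}{1-\rho^2}$$
to $\log L_e$. So the contribution to $\sum_es_e\log L_e$ has the form $\kappa+\langle g,\zeta\rangle+\frac12\zeta^\top H\zeta$. Here $\zeta$ is standard normal of fixed dimension and $\|H\|=O(\rho)$. The logarithm of its exponential moment is
$$\begin{aligned}&\kappa-\tfrac12\log\det(\mathrm{Id}-H)+\tfrac12g^\top(\mathrm{Id}-H)^{-1}g\\&\qquad=\kappa+\tfrac12\operatorname{tr}H+\tfrac14\operatorname{tr}H^2+\tfrac12|g|^2+O\big(\rho^3(1+x_i^2+y_i^2)\big).\end{aligned}$$

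Each random record is adjacent to at most one of $x,y$, so the main terms split over edges. An edge with two random ends gives $(s_e^2-s_e)\rho^2/2$. An edge at $x$ gives $(s_e^2-s_e)\rho^2x_i^2/2$, and likewise at $y$. Summing over coordinates, and using typicality and $\rho_1\to0$, gives
$$\Big(\sum_e(s_e^2-s_e)+o(1)\Big)c\log n.$$

The actual law has density $\prod_{e\text{ true}}L_e$ with respect to the independent one. This replaces $s_e$ by $s_e+1$ on true edges and proves the formula.

The limiting cumulant generating function of a score is therefore $\lambda^2/4$ for a false edge and $\lambda^2/4+h\lambda$ for a true edge, and these add over edges. The Gärtner–Ellis theorem [20, Theorem 2.3.6] gives the large deviation principle. The argument applies along every sequence of typical $x,y$, which gives uniformity. ∎

## Appendix B. Re-identification by counting

Let $N\sim n^{3/4}$ be even. A record consists of a group and a tag, each in $\{1,\dots,N\}$, and the groups are arranged in pairs $\{j,j^*\}$. Let $X$ be uniform. With probability $1-1/N$, the record $Y$ has the same group and an independent uniform tag. Otherwise the user *crosses*: $Y$ has the paired group and the same tag. Then $L\le N$, so all pairwise odds are $O(n^{-1/4})$.

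Whenever group $j$ has one more record in the first database than in the second, output one pair with equal tags, if there is one, from group $j$ of the first database and group $j^*$ of the second.

About $n^{1/4}$ users cross, and there are no more outputs than crossing users. For a given crossing user, another crossing in the same two groups has probability $O(n/N^2)$. An accidental tag collision there has probability $O(n^2/N^3)$. Both tend to zero. So about $n^{1/4}$ users are re-identified, with a vanishing fraction of mistakes. Hence (2) fails for this law if $K$ is replaced by any $n^{o(1)}$.
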